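# Semi-Global Extremum Seeking for Strongly Concave Scalar Maps with Distributed Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the extremum seeking controller of Coutinho, Oliveira and Krstić for a static map driven by the spatial integral of a heat equation. Their theorem is local, concerns quadratic maps, and is proved in the limit of infinite filter bandwidth. We analyze the same controller for every map with curvature bounds $0<m_1\le -Q''\le m_2$. If the bandwidth $c$, the gain $K$ and the domain length $L$ satisfy $c>KL(\sqrt{m_2}-\sqrt{m_1})^2$, the average system is globally exponentially stable. For large probing frequency $\omega$, the actual closed loop then converges exponentially to a periodic solution near the optimum, from all initial errors up to order $\sqrt\omega$ and at a rate independent of $\omega$. For quadratic maps, the known $\mathcal O(1/\omega)$ residual bound is replaced by the exact orders $\omega^{-5/2}$ for the estimation error and $\omega^{-5/4}$ for the PDE error state. With a high-pass filter and a slowly decaying probing amplitude, the same condition gives exponential convergence to the optimum itself. For fixed-amplitude convergence that is uniform in $\omega$, the radius $\sqrt\omega$ is optimal in order, and the bandwidth condition is optimal in the worst case up to a universal factor.

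## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input and demodulating its output. When a diffusion process separates the actuator from the map, the resulting lag can be compensated using an estimate of the Hessian. For a quadratic map this compensation is exact on average, and the average loop is a linear cascade. For other maps the Hessian estimate depends on the state, and the partial differential equation (PDE) remains inside a nonlinear feedback loop. That loop is the subject of this paper.

*Literature Review:* Local stability of ESC for finite-dimensional plants was proved in [2]. Semi-global results followed in [3], with a convergence speed that decreases as the domain of attraction grows. Sampled-data schemes [4] cover infinite-dimensional plants by letting the plant settle between updates. Compensation of actuator dynamics was developed for delays in [5] and for diffusion in [6]; see also [7].

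The closest work is that of Coutinho, Oliveira and Krstić [1], who treated distributed diffusion using a transformation from [8] and the averaging theorem of [9]. Their Theorem 2 asserts, for a quadratic map, a locally exponentially stable periodic error of size $\mathcal O(1/\omega)$. Its proof lets the filter bandwidth tend to infinity.

Yilmaz, Diagne and Krstić [10] obtained convergence to the exact optimum through delays and boundary-coupled diffusion, locally and for quadratic maps. Distributed wave actuation is treated in [11]. For a beam actuator, [12] retains a finite filter bandwidth and proves local stability for maps that are exactly quadratic near the optimum. Guay and Dochain [13] allow non-quadratic costs and unknown diffusion coefficients, with a sensor on the actuated edge, and prove local practical stability. Regional results for non-quadratic maps with delays appear in [14]. I know of no non-local result for diffusion-compensating ESC with non-quadratic maps.

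*Contributions:* We consider strongly concave maps with Lipschitz derivative.

1. Under the bandwidth condition above, the average system is globally exponentially stable for every probing amplitude (Theorem 1).
2. Under the same condition and for large $\omega$, the controller of [1] has a region of attraction of radius at least a constant times $\sqrt\omega$, with a fixed convergence rate and smaller residual bounds (Theorem 2). For quadratic maps, all $K,c>0$ are allowed.
3. With the decaying probing signal of [10], at a sufficiently small decay rate, convergence from such a region is to the optimum itself (Theorem 3).
4. For estimates uniform in $\omega$, the radius in Theorem 2 cannot be improved in order. If the bandwidth condition is relaxed by a certain universal factor, periodic orbits can occur in the average system (Theorem 4).

The main new ingredient is the Lyapunov functional (18), used with the inequality (15). It draws on the circle criterion [15] and on the monotonicity inequality behind Zames–Falb multipliers [16]. Its positivity is proved by a homotopy in the spirit of [17]. Viewing averaged estimates as smoothed derivatives is a known idea [18], [19], and Lemma 3 is a quantitative form of the classical averaging transformation [15].

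*Organization:* Section II formulates the problem, and Section III states and proves the results. Section IV evaluates the bandwidth condition for the parameters of [1]. Section V concludes.

*Notation:* We use $\langle\varphi,\psi\rangle=\frac1L\int_0^L\varphi\psi\,dx$ and the associated norm $\|\cdot\|$. The norm of $\mathcal H=\mathbb R^2\times L^2(0,L)$ is $|\cdot|$. The mean over $\tau\in[0,2\pi]$ is $[\,\cdot\,]_{\rm av}$, and $\Pi=2\pi/\omega$. A positive constant is *structural* if it depends only on $L,K,c,m_1,m_2$. The letter $C$ denotes structural constants that may change from line to line.

## II. Problem Formulation

### A. A motivating example

Consider a room whose mean temperature determines an unknown comfort index. Overheating and undercooling are rarely penalized equally, so the index need not be quadratic.

Non-local analysis is needed even for a quadratic index. The error is measured relative to the thermal wave produced by the probing signal, whose norm grows like $\omega^{1/4}$ (Lemma 1). Thus a room at rest, even at the optimal temperature, lies outside any fixed neighborhood of zero error once $\omega$ is large. A region of attraction of radius proportional to $\sqrt\omega$ eventually contains every fixed initial temperature profile.

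### B. Gradient ESC with Distributed Diffusion PDEs

The plant is
$$
\alpha_t=\alpha_{xx},\quad \alpha_x(0,t)=0,\quad \alpha(L,t)=\theta(t),\qquad
\Theta=\int_0^L\alpha\,dx,\quad y=Q(\Theta). \tag{1}
$$
As in [1], $L$ is known, and $y$ and $\Theta$ are measured.

**Assumption 1.** The map $Q:\mathbb R\to\mathbb R$ has a Lipschitz derivative, and
$$0<m_1\le -Q''\le m_2\quad\text{almost everywhere}. \tag{2}$$

Let $\Theta^*$ be the maximizer and $y^*=Q(\Theta^*)$. The optimal constant input is $\Theta^*/L$. The controller is
$$\theta=\hat\theta+S,\qquad \dot{\hat\theta}=U, \tag{3}$$
$$
\dot U=-cU+cK(y-\eta)\Big[\frac2a\sin\omega t-\frac8{a^2}\cos(2\omega t)\big(L\hat\theta-\Theta+a\sin\omega t\big)\Big], \tag{4}
$$
with $K,c>0$ and $a=a(t)=a_0e^{-\lambda t}$, $a_0>0$. We consider two designs.

- **Fixed amplitude:** $\lambda=0$ and $\eta\equiv0$. This is the controller [1, eq. (67)].
- **Decaying amplitude:** $\lambda>0$ and $\dot\eta=c(y-\eta)$. This modification is borrowed from [10].

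With $\kappa=KL$, the bandwidth condition is
$$c>\Delta:=\kappa\big(\sqrt{m_2}-\sqrt{m_1}\big)^2. \tag{5}$$

### C. Trajectory Generation for the Perturbation Signal

**Lemma 1.** Let $0\le\lambda\le1\le\omega$, let $\sigma=\sqrt{-\lambda+\mathrm i\omega}$ with $\operatorname{Re}\sigma>0$, and set
$$
\beta(x,t)=a_0\operatorname{Im}\Big(e^{\sigma^2t}\,\frac{\sigma\cosh\sigma x}{\sinh\sigma L}\Big),\qquad S(t)=\beta(L,t). \tag{6}
$$
Then $\beta_t=\beta_{xx}$, $\beta_x(0,t)=0$ and $\int_0^L\beta\,dx=a\sin\omega t$. Moreover, $\|\beta\|\le Ca\omega^{1/4}$ and $|S|\le Ca\sqrt\omega$. For $\lambda=0$, $\omega^{-1/4}\|\beta(\cdot,0)\|$ has a positive limit as $\omega\to\infty$.

*Proof.* The identities follow by differentiating and integrating (6). Both $|\sigma|$ and $\operatorname{Re}\sigma$ are comparable to $\sqrt\omega$. Hence $|\beta|\le Ca\sqrt\omega\,e^{-(L-x)\operatorname{Re}\sigma}$, which gives the bounds. For $\lambda=0$, up to an exponentially small error, $\beta(x,0)=a\sqrt\omega\,e^{-s}\sin(\pi/4-s)$ with $s=(L-x)\sqrt{\omega/2}$. This gives the limit. ∎

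For $\lambda=0$, (6) solves the trajectory generation problem posed in [1]. The constants $B,\psi_1,\psi_2$ printed in [1, Lemma 1] each differ by a sign from what its proof gives, so we work with (6).

### D. Estimation Error Dynamics

Define
$$
z=L\hat\theta-\Theta^*,\quad v=L(\alpha-\beta)-\Theta^*,\quad w=z-v,\quad
\vartheta=\langle v,1\rangle,\quad p=\langle w,1\rangle=z-\vartheta. \tag{7}
$$
Then $\Theta-\Theta^*=\vartheta+a\sin\omega t$, and $p=L\hat\theta-\Theta+a\sin\omega t$. The error variables of [1] are $\vartheta$ and $u=(\alpha-\beta)_t=-w_{xx}/L$. The closed loop becomes
$$w_t=w_{xx}+\dot z,\qquad w_x(0,t)=w(L,t)=0, \tag{8}$$
$$\ddot z+c\dot z=\varphi_1+\varphi_2\,p, \tag{9}$$
where the following functions are evaluated at $\tau=\omega t$:
$$
\begin{aligned}
\varphi_1&=\frac{2c\kappa}{a}\sin\tau\,\big[Q(\Theta^*+\vartheta+a\sin\tau)-\eta\big],\\
\varphi_2&=-\frac{8c\kappa}{a^2}\cos2\tau\,\big[Q(\Theta^*+\vartheta+a\sin\tau)-\eta\big].
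\end{aligned} \tag{10}
$$
The error state is $X=(z,\dot z,w)\in\mathcal H$. The physical initial error is
$$R=\|\alpha(\cdot,0)-\Theta^*/L\|+|\hat\theta(0)-\Theta^*/L|+|U(0)|.$$
By Lemma 1,
$$|X(0)|\le C(R+a_0\omega^{1/4}),\qquad R\le C(|X(0)|+a_0\omega^{1/4}). \tag{11}$$

Let $A=-\partial_{xx}$ with the boundary conditions in (8). The closed loop is a locally Lipschitz perturbation of the generator of an analytic semigroup. By [20, Chs. 4 and 6], it has a unique mild solution, which depends continuously on the data and continues as long as it stays bounded. Also $z\in C^2$, and for $t>0$ the function $w$ is continuous in $D(A)$ and $C^1$ in $L^2$.

Write $r=-\langle w_{xx},1\rangle$, so that $|r|\le\|w_{xx}\|$. Then (8) gives
$$
\dot\vartheta=r,\qquad
\tfrac12\tfrac{d}{dt}\|w\|^2=-\|w_x\|^2+p\dot z,\qquad
\tfrac12\tfrac{d}{dt}\|w_x\|^2=-\|w_{xx}\|^2+r\dot z. \tag{12}
$$
The eigenvalues of $A$ are $\Lambda_n=(n-\frac12)^2\pi^2/L^2$. The constant function $1$ has squared coefficients $2/(L^2\Lambda_n)$ in the eigenbasis. Hence $\|Ae^{-At}1\|\le Ct^{-3/4}e^{-\Lambda_1t/2}$, and
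$$
\|w_{xx}(t)\|\le\|Ae^{-At}w(0)\|+C\int_0^t\frac{e^{-\Lambda_1(t-s)/2}}{(t-s)^{3/4}}|\dot z(s)|\,ds. \tag{13}
$$
The same expansion shows that $t\|w_x(t)\|^2\to0$ as $t\downarrow0$.

## III. Main Results

Section III-A treats the average system, and Section III-B compares it with the actual loop. The main theorem is in Section III-C. Sections III-D and III-E address exact convergence and sharpness. Assumption 1 is in force throughout.

### A. Global Stability of the Average System

For frozen $\vartheta$ and $a$, define $f_a$ and $h_a$ by
$$[\varphi_1]_{\rm av}=-cf_a(\vartheta),\qquad [\varphi_2]_{\rm av}=-ch_a(\vartheta).$$
They do not depend on $\eta$. The average system consists of (8) and
$$\ddot z+c\big(\dot z+h_a(\vartheta)p+f_a(\vartheta)\big)=0. \tag{14}$$
In general $h_a\ne f_a'$. The following relation between the two is what the analysis needs.

Let $h_0=\kappa\sqrt{m_1m_2}$. Call a pair $(f,h)$ *admissible* if $f\in C^1$, $f(0)=0$, $h$ is locally Lipschitz, $f'$ and $h$ take values in $[\kappa m_1,\kappa m_2]$, and at every point
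$$
\big[(h-h_0)\xi-(f'-h_0)r\big]^2\le\Delta\,h\,\big(\xi^2-2\xi r+\tfrac32r^2\big)\quad\text{for all }\xi,r\in\mathbb R. \tag{15}
$$
Since (15) is pointwise, the linearization $(f'(0)\vartheta,h(0))$ of an admissible pair is admissible.

**Lemma 2.** For all $a>0$ and $\vartheta_0\in\mathbb R$, the pair $\big(f_a(\vartheta_0+\cdot)-f_a(\vartheta_0),\,h_a(\vartheta_0+\cdot)\big)$ is admissible. The function $f_a$ has a unique zero $\vartheta_a$, and $|\vartheta_a|<a$. The functions $f_a'$ and $h_a$ are $(C/a)$-Lipschitz, and
$$|f_a-f_{a'}|\le C|a-a'|,\qquad |h_a-h_{a'}|\le C|a-a'|/a'.$$

*Proof.* Evaluate $Q$ and its derivatives at $\Theta^*+\vartheta+a\sin\tau$. Put $q=-\kappa Q''$, $k_1=2\cos^2\tau$ and $k_2=\frac83\cos^4\tau$. Integration by parts in $\tau$ gives
$$
f_a=-\kappa[k_1Q']_{\rm av},\qquad
f_a'=-\frac{2\kappa}a[Q'\sin\tau]_{\rm av}=[k_1q]_{\rm av},
$$
$$
h_a=-\frac{8\kappa}a[Q'\sin\tau\cos^2\tau]_{\rm av}=[k_2q]_{\rm av}.
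$$
Both weights have mean one, so $f_a'$ and $h_a$ lie in $[\kappa m_1,\kappa m_2]$. The first formula gives $f_a(-a)<0<f_a(a)$. The Lipschitz bounds follow from the expressions containing $Q'$.

On $[\kappa m_1,\kappa m_2]$, the convex function $(q-h_0)^2/q$ equals $\Delta$ at both endpoints, so it is at most $\Delta$. By the Cauchy–Schwarz inequality,
$$
\big[(q-h_0)(k_2\xi-k_1r)\big]_{\rm av}^2\le[k_2q]_{\rm av}\;\Delta\Big[\frac{(k_2\xi-k_1r)^2}{k_2}\Big]_{\rm av}.
$$
Since $k_1^2/k_2=3/2$, this is (15). ∎

We prove stability in a form that allows disturbances. Consider (8) together with
$$\dot z=\xi+d_1,\qquad \dot\xi=-c\big(\xi+h(\vartheta)p+f(\vartheta)\big)+d_2, \tag{16}$$
where $p=\langle w,1\rangle$ and $\vartheta=z-p$. A solution $\Xi=(z,\xi,w)$ on $[0,T)$ is understood to have $z\in C^2[0,T)$, $\xi\in C[0,T)\cap C^1(0,T)$ and $w(0)\in L^2$.

**Theorem 1.** Suppose that (5) holds. There are structural constants $\epsilon_0,\nu$ and $C_1\ge1$ with the following property. For every admissible pair and every constant $\bar d\ge0$, each solution of (8), (16) with
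$$|d_1|+|d_2|\le\epsilon_0(|\Xi|+|\dot\vartheta|)+\bar d\quad\text{on }(0,T)$$
satisfies
$$|\Xi(t)|\le C_1\big(e^{-\nu t}|\Xi(0)|+\bar d\big),\qquad 0\le t<T. \tag{17}$$
In particular, for every $a>0$, the equilibrium $(\vartheta_a,0,0)$ of (8), (14) is globally exponentially stable.

*Proof.* In Steps 1–3 we take $d_1=d_2=0$. Solutions then exist globally because the nonlinearity has linear growth.

*Step 1: a storage functional for the diffusion.* Let $F(s)=\int_0^sf$. For $n\ge1$, put
$$\mu_n=\frac{n^2\pi^2}{L^2},\qquad b_n=\Big\langle v,\;1-\cos\frac{n\pi(L-x)}L\Big\rangle,\qquad v=z-w.$$
The weight in $b_n$ vanishes at $L$, and its derivative vanishes at both ends. Since $v_t=v_{xx}$ and $v_x(0)=0$, two integrations by parts give $\dot b_n=\mu_n(\vartheta-b_n)$.

For $v\in H^1$, the cosine series of $v$ converges absolutely. Evaluated at $x=L$, it gives $p=2\sum_n(\vartheta-b_n)$. Define
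$$P=2\sum_{n\ge1}F(b_n)/\mu_n.$$
Because $|b_n|\le2\|v\|$ and $\sum1/\mu_n<\infty$, this functional is $C^1$ on $\mathcal H$, with gradient bounded by $C|\Xi|$. Since $f$ is increasing,
$$\dot P=2\sum_nf(b_n)(\vartheta-b_n)\le2\sum_nf(\vartheta)(\vartheta-b_n)=f(\vartheta)p.$$

*Step 2: dissipation.* Set
$$
V_0=\xi^2+c\xi p+\frac{c^2}2\|w\|^2+\Big(\frac c2+\Delta\Big)\|w_x\|^2
+2c\Big(F(\vartheta)+f(\vartheta)p+\frac{h_0}2p^2\Big)+c^2P. \tag{18}
$$
Use (12) and $\dot p=\xi-r$, and evaluate $f,f',h$ at $\vartheta$. The derivatives of the first five terms are, in order,
$$
\begin{gathered}
-2c\xi(\xi+hp+f),\qquad -c^2p(\xi+hp+f)+c\xi(\xi-r),\qquad c^2(p\xi-\|w_x\|^2),\\
(c+2\Delta)(r\xi-\|w_{xx}\|^2),\qquad 2c\big(f\xi+(f'-h_0)rp+h_0p\xi\big).
\end{gathered}
$$
The derivative of the last term is at most $c^2fp$. With $B=(h-h_0)\xi-(f'-h_0)r$, summing gives
$$\dot V_0\le-c\xi^2+2\Delta\xi r-c^2hp^2-2cpB-(c+2\Delta)\|w_{xx}\|^2.$$
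Now $-c^2hp^2-2cpB\le B^2/h$. By (15) and $|r|\le\|w_{xx}\|$,
$$\dot V_0\le-(c-\Delta)\xi^2-c\|w_{xx}\|^2.$$
In addition,
$$\tfrac d{dt}\big(z\xi+\tfrac c2z^2\big)=\xi^2-cz(hp+f)\le\xi^2-c\kappa m_1z^2+2c\kappa m_2|z||p|.$$
The Poincaré inequality gives $|p|\le\|w\|\le C\|w_x\|\le C\|w_{xx}\|$. Let $V$ be $V_0$ plus a small structural multiple of $z\xi+\frac c2z^2$. Then, for a structural $\epsilon_1$,
$$\dot V\le-2\epsilon_1E,\qquad |V|\le CW,\qquad W\le CE, \tag{19}$$
where $W=z^2+\xi^2+\|w_x\|^2$ and $E=z^2+\xi^2+\|w_{xx}\|^2$.

*Step 3: positivity.* We work with states having $w\in H^1$ and $w(L)=0$. By (12), $|\dot W|\le CE$. Thus $V-\epsilon_2W$ is nonincreasing along solutions for a structural $\epsilon_2$. Consequently, for any admissible pair,
$$W\to0\text{ along every solution}\quad\Longrightarrow\quad V\ge\epsilon_2W\text{ at every state}. \tag{20}$$

For $s\in[0,1]$, consider the pair
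$$\big((1-s)h_0\vartheta+sf,\;(1-s)h_0+sh\big).$$
It is admissible, since the left side of (15) is multiplied by $s^2$ and its second component is at least $sh$. The corresponding functionals satisfy $|V^{s}-V^{s'}|\le C|s-s'|W$.

At $s=0$ we have $\ddot z+c\dot z+ch_0z=0$, so $W\to0$ by (12). Suppose that $W\to0$ along all solutions for some $s$. By (20), $V^{s'}\ge\epsilon_2W/2$ whenever $|s'-s|\le\epsilon_2/(2C)$. By (19), $W\to0$ along all solutions for those $s'$ as well. Finitely many such steps reach $s=1$. Therefore $V\ge\epsilon_2W$.

*Step 4: disturbances.* The disturbances add $(d_1,d_2,d_1\cdot1)$ to the velocity of $\Xi$. Apart from the term in $\|w_x\|^2$, the functional $V$ is $C^1$ on $\mathcal H$ with gradient bounded by $C|\Xi|$. By (12), that remaining term contributes $(c+2\Delta)rd_1$. For small $\epsilon_0\le1/2$,
$$\dot V\le-2\epsilon_1E+C\sqrt E\,(|d_1|+|d_2|)\le-2\nu V+C\bar d^{\,2}. \tag{21}$$

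It remains to handle $w(0)\in L^2$. For $0<t\le1$, let
$$W_1=|\Xi|^2+t\|w_x\|^2,\qquad D=\|w_x\|^2+t\|w_{xx}\|^2.$$
Both $|\dot z|$ and $|\dot\xi|$ are at most $C(|\Xi|+\bar d)+|r|/2$. Hence (12) gives
$$\dot W_1\le-D+C(|\Xi|+\bar d)(|\Xi|+|r|).$$
Also,
$$r^2=w_x(L)^2/L^2=\tfrac2L\langle w_x,w_{xx}\rangle\le D/(L\sqrt t).$$
Young's inequality yields $\dot W_1\le Ct^{-1/2}(W_1+\bar d^{\,2})$. Since $W_1(0^+)=|\Xi(0)|^2$, Gronwall's inequality gives $W_1\le C(|\Xi(0)|^2+\bar d^{\,2})$ for $t\le1$.

This bounds $V(1)$. Integrating (21) from $t=1$ and using $|\Xi|^2\le CV$ proves (17). The last assertion follows from Lemma 2 with $\vartheta_0=\vartheta_a$. ∎

We decrease $\nu$, if necessary, so that $\nu<\Lambda_1/2$.

### B. From the Closed Loop to the Average System

Define the $2\pi$-periodic functions
$$\psi_j(\tau,\vartheta,a,\eta)=\int_0^\tau\big(\varphi_j-[\varphi_j]_{\rm av}\big)\,d\tau',\qquad j=1,2.$$
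Along a solution of (8)–(9), set $\tau=\omega t$ and
$$d_1=(\psi_1+\psi_2p)/\omega,\qquad \xi=\dot z-d_1. \tag{22}$$
Note that $\xi(0)=\dot z(0)$. Differentiation shows that (16) holds with $(f,h)=(f_{a(t)},h_{a(t)})$ and
$$
d_2=-cd_1-\frac1\omega\Big(\psi_2(\xi+d_1-\dot\vartheta)+\mathcal D\psi_1+p\,\mathcal D\psi_2\Big),\qquad
\mathcal D=\dot\vartheta\,\partial_\vartheta+\dot a\,\partial_a+\dot\eta\,\partial_\eta. \tag{23}
$$

**Lemma 3.** Let $0<\rho\le1$ and $0\le\lambda\le1$. At any time $t>0$ at which
$$a^2+\vartheta^2+p^2+|\eta-y^*|+|\dot\eta|\le\rho\,\omega a^2, \tag{24}$$
we have
$$|d_1|\le C\rho(a+|p|),\qquad |d_2|\le C\rho\big(a+|p|+|\xi|+|\dot\vartheta|\big).$$
On the set (24), $d_1$ is $C\rho$-Lipschitz in $(\vartheta,p)$.

*Proof.* Put $N=\rho\omega\ge1$. At the arguments occurring in (10), $|Q-\eta|\le CNa^2$ and $|Q'|\le C\sqrt N\,a$. Therefore
$$
|\psi_j|+a|\partial_a\psi_j|\le CNa^{2-j},\qquad
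|\partial_\vartheta\psi_j|\le C\sqrt N\,a^{1-j},\qquad
|\partial_\eta\psi_j|\le Ca^{-j}.
$$
Since $|p|\le\sqrt N\,a$, we also have $|\partial_\vartheta\psi_1+p\,\partial_\vartheta\psi_2|\le CN$. Substitute these bounds, $|\dot a|\le a$ and $|\dot\eta|\le Na^2$ into (22)–(23). ∎

### C. Stability and Convergence Analysis

**Theorem 2.** Suppose that Assumption 1 and (5) hold, and consider the fixed-amplitude design with any $a>0$. Put $Y=1+|y^*|/a^2$. There are structural constants $C_0,\delta_0,C,\nu$ such that, for every $\omega\ge C_0Y$, the closed loop has a $\Pi$-periodic solution $X^\Pi$ with $|X^\Pi|\le2a$ and the following properties.

**(a)** Every solution with
$$R\le\delta_0\,a\sqrt\omega \tag{25}$$
exists for all $t\ge0$ and satisfies
$$|X(t)-X^\Pi(t)|\le Ce^{-\nu t}|X(0)-X^\Pi(0)|. \tag{26}$$
The same bound holds for $\|u(t)-u^\Pi(t)\|$ when $t\ge1$. The solution $X^\Pi$ starts in the interior of the set (25), and it is the only $\Pi$-periodic solution starting in that set.

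**(b)** With $\vartheta_a\in(-a,a)$ from Lemma 2,
$$|z^\Pi-\vartheta_a|+|\vartheta^\Pi-\vartheta_a|\le CaY^2\omega^{-2},\qquad \|u^\Pi\|\le CaY\omega^{-5/4}. \tag{27}$$
Consequently, with $\varrho=|\vartheta_a|+CaY^2\omega^{-2}$, the solutions in (a) satisfy
$$
\limsup_{t\to\infty}\Big|\theta-S-\frac{\Theta^*}L\Big|\le\frac\varrho L,\qquad
\limsup_{t\to\infty}|\Theta-\Theta^*|\le a+\varrho,\qquad
\limsup_{t\to\infty}|y-y^*|\le\frac{m_2}2(a+\varrho)^2.
$$

**(c)** If $Q$ is symmetric about $\Theta^*$, in particular if it is quadratic, then $\vartheta_a=0$ and $|\vartheta^\Pi|\le CaY\omega^{-5/2}$. For each such $Q$ and each $a$, the exponents are exact:
$$\liminf_{\omega\to\infty}\omega^{5/2}\max_t|\vartheta^\Pi|>0,\qquad \liminf_{\omega\to\infty}\omega^{5/4}\max_t\|u^\Pi\|>0.$$

*Proof.* Divide $X$ by $a$ and replace $Q(\Theta^*+s)$ by $Q(\Theta^*+as)/a^2$. This preserves (2) and $Y$, and reduces (8)–(10) to the case $a=1$, which we now assume.

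Let $\Xi=(z-\vartheta_a,\xi,w)$, with $\xi$ from (22). It solves (8), (16) for the admissible pair $(f_a(\vartheta_a+\cdot),h_a(\vartheta_a+\cdot))$. We choose structural constants in the following order: $\delta_1$ small, $\rho$ small, $\delta_0$ small, $C_0$ large.

*Step 1: attraction to a small ball.* We have $1+\vartheta^2+p^2+|y^*|\le3Y+5|\Xi|^2$. If $C_0\ge6/\rho$, then (24) holds as long as $|\Xi|^2\le\rho\omega/10$. During that time, for small $\rho$, Lemma 3 and Theorem 1 give
$$|\Xi(t)|\le C_1e^{-\nu t}|\Xi(0)|+C_2\rho, \tag{28}$$
with $C_2$ independent of $\rho$.

By (11) and (25), $|\Xi(0)|\le C(\delta_0\sqrt\omega+\omega^{1/4})$. For small $\delta_0$ and large $C_0$, the right side of (28) is below $\frac12\sqrt{\rho\omega/10}$. Hence the solution never leaves the region where (28) was derived. It is therefore global, and (28) holds for all $t$.

We also take $C_0$ so large that $|X(0)|\le2$ implies $R\le\delta_0\sqrt\omega/2$, which is possible by (11).

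*Step 2: contraction in the small ball.* Let two solutions satisfy $|\Xi_1|,|\Xi_2|\le\delta_1\le1$ and $|\dot\vartheta_1|\le1$ for $t\ge t_0$. Regard their difference as a solution of (8), (16) for the linearized admissible pair.

By Lemma 2, the nonlinear remainder
$$\big(h_a(\vartheta)-h_a(\vartheta_a)\big)p+f_a(\vartheta)-f_a'(\vartheta_a)(\vartheta-\vartheta_a)$$
is $C\delta_1$-Lipschitz on this ball. By (23), $d_2=g_0(t,\Xi)+g_1(t,\Xi)\dot\vartheta$. On the ball, $d_1,g_0,g_1$ are bounded by $CY/\omega\le C\rho$. They are also Lipschitz in $\Xi$ with a constant of that size, because $Q'$ is Lipschitz.

Using $|\dot\vartheta_1|\le1$, the disturbances acting on the difference are thus at most
$$C(\delta_1+\rho)\big(|\Xi_1-\Xi_2|+|\dot\vartheta_1-\dot\vartheta_2|\big).$$
For small $\delta_1$ and $\rho$, Theorem 1 with $\bar d=0$ gives
$$|\Xi_1(t)-\Xi_2(t)|\le C_1e^{-\nu(t-t_0)}|\Xi_1(t_0)-\Xi_2(t_0)|. \tag{29}$$

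*Step 3: the periodic solution.* Require $C_2\rho\le\delta_1/(4C_1)$. The solution with $\Xi(0)=0$ satisfies $|\Xi|\le C_2\rho$ and $|\dot z|\le C\rho$. By (13), $|\dot\vartheta|\le C\rho\le1$.

Apply (29) to this solution and its translate by $\Pi$. It follows that $\Xi(n\Pi)$ is a Cauchy sequence. By continuous dependence, its limit is the initial value of a $\Pi$-periodic solution $\Xi^\Pi$. This solution inherits the bounds on $\Xi$ and $\dot z$, so $|X^\Pi|\le2$ for small $\rho$. Letting $t\to\infty$ in (13) and using periodicity gives $|\dot\vartheta^\Pi|\le1$.

*Step 4: proof of (a).* If $C_1|\Xi(0)|\le\delta_1/2$, then (28) keeps $\Xi$ in the small ball, and (29) applies with $t_0=0$.

Otherwise $|\Xi(0)|\ge2|\Xi^\Pi(0)|$, so $|\Xi(0)|\le2|\Xi(0)-\Xi^\Pi(0)|$. Define $t_0$ by $C_1e^{-\nu t_0}|\Xi(0)|=\delta_1/2$. For $t\le t_0$, (28) gives
$$|\Xi(t)-\Xi^\Pi(t)|\le2C_1e^{-\nu t}|\Xi(0)|.$$
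For $t\ge t_0$, (29) applies.

In both cases (26) holds with $\Xi$ in place of $X$. The Lipschitz bound on $d_1$ in Lemma 3, together with $d_1(0)=0$, transfers it to $X$. Applying (13) to $w-w^\Pi$ gives the bound on $u-u^\Pi$. Uniqueness follows from (26).

*Step 5: proof of (b).* By (9), $|\ddot z^\Pi|\le CY$. The Fourier coefficients of $z^\Pi$ therefore satisfy $|z_n|\le CY(n\omega)^{-2}$ for $n\ne0$. Those of $v^\Pi$ are
$$v_n(x)=z_n\frac{\cosh\sigma_nx}{\cosh\sigma_nL},\qquad \sigma_n=\sqrt{\mathrm in\omega}.$$
Thus $\vartheta^\Pi$ has mean $z_0$. For $n\ne0$, the coefficients of $\vartheta^\Pi$ and $u^\Pi$ satisfy
$$
|\vartheta_n|=|z_n|\Big|\frac{\tanh\sigma_nL}{\sigma_nL}\Big|\asymp|z_n||n\omega|^{-1/2},\qquad
\|u_n\|=\frac{|n\omega|}L\|v_n\|\asymp|z_n||n\omega|^{3/4}, \tag{30}
$$
where $\asymp$ denotes two-sided bounds with structural constants. Summing over $n\neq0$ gives
$$|z^\Pi-z_0|+|p^\Pi|\le CY\omega^{-2},\qquad |\vartheta^\Pi-z_0|\le CY\omega^{-5/2},\qquad \|u^\Pi\|\le CY\omega^{-5/4}.$$

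Now average (9) over one period. Its left side has mean zero, while $|\partial_\vartheta\varphi_1|\le C$ and $|\varphi_2|\le CY$. Hence
$$|f_a(z_0)|\le CY\omega^{-5/2}+CY^2\omega^{-2}.$$
Since $f_a'\ge\kappa m_1$, this proves (27). The three limits follow from (26), (7) and (2).

*Step 6: proof of (c).* For symmetric $Q$, the function $f_a$ is odd, so $\vartheta_a=0$. By (10), $-X^\Pi(t+\Pi/2)$ is also a periodic solution, and it starts in the set (25). It therefore equals $X^\Pi$. Thus $z_0=0$, which gives the upper bound.

As $\omega\to\infty$, the functions $\dot z^\Pi$, $p^\Pi$ and $\vartheta^\Pi$ tend uniformly to zero. Consequently,
$$\ddot z^\Pi=2c\kappa\sin(\omega t)\,Q(\Theta^*+\sin\omega t)+o(1).$$
The function $\sin\tau\,Q(\Theta^*+\sin\tau)$ is not constant. So $\omega^2|z_n|$ has a positive limit for some fixed $n\ne0$. The lower bounds follow from (30). ∎

For $m_1=m_2$, condition (5) holds for all $K,c>0$. If $w(0)\in D(A)$, then (13) extends the estimate for $u-u^\Pi$ to all $t\ge0$, after adding $\|u(0)-u^\Pi(0)\|$ to the initial error. Thus Theorem 2 includes stability in the norm used in [1]. The bound for $\theta$ in [1] is centered at $\Theta^*$, which agrees with the correct center $\Theta^*/L$ when $L=1$.

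### D. Convergence to the Exact Optimum

**Theorem 3.** Suppose that Assumption 1 and (5) hold, and consider the decaying-amplitude design. There are structural constants $\lambda^*,C_0',\delta_0',C$ such that, if
$$0<\lambda\le\lambda^*,\qquad \omega\ge C_0'\Big(1+\frac{|\eta(0)-y^*|}{a_0^2}\Big),\qquad R\le\delta_0'a_0\sqrt\omega,$$
then the solution is global and
$$|X(t)|\le C\big(a_0+|X(0)|\big)e^{-\lambda t}.$$
In particular, $\Theta\to\Theta^*$, $\theta\to\Theta^*/L$ and $\|\alpha-\Theta^*/L\|\to0$ at exponential rate $\lambda$, and $y\to y^*$ at rate $2\lambda$.

*Proof.* Let $\Xi=(z,\xi,w)$ and $x_0=|X(0)|/a_0$. Fix $T$ with $C_1e^{-\nu T}=1/4$, and require $\lambda^*\le\min\{1,c/4,(\ln2)/T\}$.

Put $\Gamma=2C_3(1+x_0)$, where the structural constant $C_3\ge1$ is determined below. Consider the maximal interval on which $|\Xi(t)|<\Gamma a(t)$. There $|y-y^*|\le C\Gamma^2a^2$. Since $2\lambda\le c/2$, the filter equation gives
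$$|\eta-y^*|+|\dot\eta|\le C\big(\Gamma^2+|\eta(0)-y^*|/a_0^2\big)a^2.$$
Thus (24) holds with
$$\rho=C\big(\Gamma^2+|\eta(0)-y^*|/a_0^2\big)/\omega.$$
By (11), once $C_3$ is fixed, $\rho$ can be made smaller than any structural constant by choosing $\delta_0'$ and $C_0'$.

On $[jT,(j+1)T]$, freeze the amplitude at $a_j=a(jT)$, and use the admissible pair $(f_{a_j}-f_{a_j}(0),h_{a_j})$. By Lemma 2, this changes $d_2$ by at most $C(a_j+\lambda T|p|)$. By Lemma 3, the total disturbance is at most
$$C(\rho+\lambda T)(|\Xi|+|\dot\vartheta|)+Ca_j.$$
For small $\rho$ and $\lambda^*$, Theorem 1 applies with $\bar d=Ca_j$, where $C$ does not depend on $\Gamma$.

Let $x_j=|\Xi(jT)|/a_j$. Since $a_j\le2a_{j+1}$,
$$x_{j+1}\le\tfrac12x_j+C,\qquad |\Xi(t)|\le C(x_j+1)a(t)\quad\text{on }[jT,(j+1)T],$$
as long as these times lie in the maximal interval. Hence $|\Xi(t)|\le C_3(1+x_0)a(t)$ for a structural $C_3\ge 1$ that does not depend on $\Gamma$.

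This bound equals $\Gamma a(t)/2$, so the maximal interval is $[0,\infty)$. Lemma 3 transfers the bound to $X$. The remaining statements follow from (7), (2) and Lemma 1. ∎

### E. Sharpness of the Conditions

Fix a map and the parameters $L,K,c,a$ of the fixed-amplitude design. Consider a sequence of frequencies $\omega\to\infty$ and radii $R_\omega$. Say that convergence is *uniform on the radii $R_\omega$* if there are $\bar C,\bar\nu>0$, independent of $\omega$, such that every solution with $R\le R_\omega$ is global and satisfies
$$|X(t)|\le\bar Ce^{-\bar\nu t}\big(|X(0)|+a\big)+2a. \tag{31}$$
Under (5), Theorem 2 gives this property for $\omega\ge C_0Y$ with $R_\omega=\delta_0a\sqrt\omega$.

**Theorem 4.**

**(a)** For any $L,K,c,a>0$ and any map satisfying Assumption 1, convergence is not uniform on radii with $R_\omega/\sqrt\omega\to\infty$.

**(b)** There is a universal constant $\gamma_0>0$ with the following property. Given $L,a>0$, $0<m_1<m_2$ and $0<\gamma\le\gamma_0$, there are $K,c>0$ with $c=\gamma\Delta$ and a smooth map satisfying Assumption 1 whose average system has a nonconstant periodic solution. For these data, convergence is not uniform on the radii $\delta\sqrt\omega$ for any $\delta>0$.

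The conclusion of (b) also holds for each $0<\gamma<4/\pi^2$, provided $m_2/m_1$ is sufficiently close to $1$, depending only on $\gamma$.

*Proof of (a).* Suppose that (31) holds. Take $X(0)=(Z,0,0)$ with $Z=LR_\omega/4$. By Lemma 1, $R\le R_\omega$ for large $\omega$.

Let bars over the state variables denote division by $Z$. By (31) and (13), the functions $\bar z,\bar\vartheta,\bar p$ and their first derivatives are bounded uniformly in $t$ and $\omega$. Dividing (9) by $Z$ gives
$$\ddot{\bar z}=-\frac{8c\kappa}{a^2}Z^2\Phi(t)\cos2\omega t+\mathcal O(Z),\qquad \Phi=\frac{\bar p\,Q(\Theta^*+\vartheta)}{Z^2}.$$
The function $\Phi$ is uniformly Lipschitz. Integrate over a half-period on which the cosine is nonnegative, chosen within distance $\Pi$ of $t$. Since $\dot{\bar z}$ is bounded,
$$\Phi(t)=\mathcal O\big(\omega/Z^2+1/Z+1/\omega\big)\to0.$$
As $y^*-Q(\Theta^*+\vartheta)\ge m_1\vartheta^2/2$, it follows that $\bar\vartheta^2\bar p\to0$.

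Because $w(0)=0$, (8) also gives
$$\bar\vartheta-1=\mathcal K*(\bar z-1),\qquad \mathcal K(t)=\langle Ae^{-At}1,1\rangle>0.$$
For every finite $T$, we have $\int_0^T\mathcal K=1-\langle e^{-AT}1,1\rangle<1$.

By the Arzelà–Ascoli theorem, a subsequence of $(\bar z,\bar\vartheta)$ converges locally uniformly. The limit satisfies the same convolution identity, together with
$$\bar\vartheta(0)=1,\qquad \bar\vartheta^2(\bar z-\bar\vartheta)=0,\qquad |\bar z(t)|\le\bar Ce^{-\bar\nu t}.$$
On any interval $[0,T]$ where $\bar\vartheta\ne0$, we get $\bar z-1=\mathcal K*(\bar z-1)$. This forces $\bar z=\bar\vartheta=1$ there. Thus $\bar\vartheta$ has no first zero, and $\bar z\equiv1$, which contradicts its decay.

*Proof of (b).* At high frequency, $\vartheta$ lags $z$ by $\pi/4$. A lag of this kind is used for controller design in [13]. Here it allows a state-dependent Hessian to sustain an oscillation.

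*Step 1: scaling.* Fix $\bar b>\pi$. Choose a smooth even function $\chi:\mathbb R\to[0,1]$, constant outside a bounded interval, such that
$$J:=\frac1{2\pi}\int_0^{2\pi}\chi(\cos\tau)\cos2\tau\,d\tau>\frac1{\bar b}.$$
This is possible because the indicator of $\{|s|>1/\sqrt2\}$ gives $J=1/\pi$.

For positive parameters $m,\varepsilon,b,\ell$, take $Q$ symmetric about $\Theta^*$ with
$$-Q''(\Theta^*+s)=m\big(1+\varepsilon b\chi(s/\ell)\big).$$
Put $\chi_j(s)=[k_j\,\chi(s+\frac a\ell\sin\tau)]_{\rm av}$. For $g>0$ and a real detuning $\sigma$, set
$$\Omega=\frac1{(gL)^2},\qquad c=\frac{\varepsilon\Omega}{1+\varepsilon\sigma},\qquad \kappa=\frac c{\varepsilon^2m}. \tag{32}$$

We seek $z(t)=(\ell/g)\zeta(\Omega t)$ with $\zeta(\tau+\pi)=-\zeta(\tau)$, and take for $w$ the corresponding periodic solution of (8). The Fourier calculation preceding (30) gives $\vartheta(t)=\ell(\mathcal T_g\zeta)(\Omega t)$. Here $\mathcal T_g$ multiplies the $n$th harmonic, $n$ odd, by
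$$\frac{\tanh(\sqrt{\mathrm in}/g)}{\sqrt{\mathrm in}}.$$
These operators extend continuously in operator norm to $g=0$, with multiplier $1/\sqrt{\mathrm in}$.

By the formulas in the proof of Lemma 2, equation (14) becomes
$$(1+\varepsilon\sigma)^2\zeta''+\varepsilon(1+\varepsilon\sigma)\zeta'+\zeta+\varepsilon b\,\mathcal B(\zeta)=0,$$
$$\mathcal B(\zeta)=\chi_2(\mathcal T_g\zeta)\,(\zeta-g\mathcal T_g\zeta)+g\int_0^{\mathcal T_g\zeta}\chi_1(s)\,ds.$$

*Step 2: existence of the orbit.* Write $\zeta=\cos\tau+\varepsilon\phi$, where $\phi$ is a $\pi$-antiperiodic $H^2$ function orthogonal to $\cos\tau$ and $\sin\tau$. After division by $\varepsilon$, the equation is
$$\phi''+\phi+(2\sigma+\varepsilon\sigma^2)\zeta''+(1+\varepsilon\sigma)\zeta'+b\,\mathcal B(\zeta)=0. \tag{33}$$
Since $\chi_1$ and $\chi_2$ are even, the left side lies in the space of $\pi$-antiperiodic $L^2$ functions. Both it and its derivative with respect to $(\phi,\sigma,b)$ are jointly continuous in these unknowns and the parameters $(\varepsilon,g,a/\ell)$.

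When all three parameters vanish, (33) is the affine equation
$$\phi''+\phi-2\sigma\cos\tau+b\,\chi\big(\cos(\tau-\tfrac\pi4)\big)\cos\tau=\sin\tau.$$
Its $\sin\tau$ component reads $bJ=1$. The $\cos\tau$ component then determines $\sigma$, and the harmonics $|n|\ge3$ determine $\phi$. The same elimination works for any right side, so the linear part is an isomorphism.

The implicit function theorem gives $\bar\varepsilon\in(0,1/5]$, depending only on $\bar b$ and $\chi$, such that (33) has a solution whenever $\varepsilon,g,a/\ell\le\bar\varepsilon$. This solution has $0<b<\bar b$ and $|\varepsilon\sigma|<1/2$.

Take $g=a/\ell=\bar\varepsilon$. For each $\varepsilon\in(0,\bar\varepsilon]$, (32) then defines $c$ and $K=\kappa/L$, and we obtain a periodic solution of (8), (14). The first harmonic of $\zeta$ is $\cos\tau$, so $\max|\zeta|\ge1/2$ and $\max|z|>2a$.

*Step 3: curvature bounds.* Put $s_0=\sqrt\gamma(\sqrt{m_2}-\sqrt{m_1})$ and $\varepsilon=s_0/\sqrt m$. Then (32) gives $c=\kappa s_0^2=\gamma\Delta$, and
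$$m\le-Q''\le\big(\sqrt m+\bar bs_0/2\big)^2.$$

For the first assertion, take $\bar b=4$ and $\sqrt m=\max\{\sqrt{m_1},s_0/\bar\varepsilon\}$. Then $\varepsilon\le\bar\varepsilon$, and (2) holds whenever $\gamma\le\gamma_0:=(2+1/\bar\varepsilon)^{-2}$.

For the last assertion, take $\bar b=2/\sqrt\gamma>\pi$ and $m=m_1$. Then (2) holds, and $\varepsilon=\sqrt\gamma(\sqrt{m_2/m_1}-1)\le\bar\varepsilon$ when $m_2/m_1$ is close to $1$.

*Step 4: the actual closed loop.* Start the closed loop at a fixed point $X(0)$ of the periodic orbit. By (11), $R\le\delta\sqrt\omega$ for large $\omega$.

If (31) held, $X$ would be bounded uniformly in $t$ and $\omega$. So would $\dot\vartheta$, by (13) and $w(0)\in D(A)$. Lemma 3, which does not use (5), would give $d_1,d_2=\mathcal O(1/\omega)$. By Gronwall's inequality for mild solutions, $X$ would converge to the periodic solution on bounded time intervals as $\omega\to\infty$. That solution would then satisfy (31), contradicting $\max|z|>2a$. ∎

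## IV. Numerical Example

The simulation in [1] uses $L=1$, $K=0.2$ and $c=10$, with a quadratic map of curvature $2$. For this tuning, (5) reads
$$\sqrt{m_2}-\sqrt{m_1}<\sqrt{50}.$$
The same gain and filter therefore work, at sufficiently high frequency, for every map satisfying Assumption 1 with $m_2\le50$. If $m_1=2$, they work for every $m_2<72$. An example is the asymmetric index
$$
Q(\Theta)=\begin{cases}5-(\Theta-2)^2,&\Theta\le2,\\ 5-30(\Theta-2)^2,&\Theta\ge2,\end{cases}
$$
which has no Hessian at its maximizer. These conclusions come from evaluating (5), and no simulation is reported. The constant $C_0$ has not been computed, so the particular frequency $\omega=10$ used in [1] is not certified.

## V. Conclusion

Under the explicit condition (5), the controller of [1] is semi-globally exponentially convergent for strongly concave maps with Lipschitz derivative. Its region of attraction grows at least like $\sqrt\omega$ with no loss of convergence rate, and this order is optimal for estimates uniform in $\omega$. For quadratic maps, the residual errors have the exact orders $\omega^{-5/2}$ and $\omega^{-5/4}$. A high-pass filter and a slowly decaying amplitude remove the steady-state error.

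Two quantitative questions remain. The best universal factor multiplying $\Delta$ in (5) lies between $4/\pi^2$ and $1$, and its value is not determined here. The rate $\lambda^*$ in Theorem 3 has not been optimized, whereas [10] gives an explicit range of rates in its local, quadratic setting.
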